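\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A random determinant can be a square]{A random determinant with $n^2/\log^{20}n$-wise independent entries can be a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note shows that the determinant of a random $n\times n$ matrix can be a non-zero square, up to sign, with probability tending to one, even though any $n^2/\log^{20}n$ of its entries are independent. To be precise, call a random matrix \emph{$k$-wise independent} if each entry equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$ and any $k$ entries are independent.

\begin{thm*}
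For all large $n$ there is an $\lfloor n^2/\log^{20}n\rfloor$-wise independent $n\times n$ matrix $M$ with
\[
\PP(|\det M|\text{ is a non-zero square})=1-o(1).
\]
Further, the maximum of $\PP(\det M\text{ is a square})$ over all $k$-wise independent $n\times n$ matrices is
\[
\begin{cases}
1-o(1) & \text{if }1\le k<n,\\
\frac12+o(1) & \text{if }n^{1.6}\le k\le n^2/\log^{20}n.
\end{cases}
\]
This holds uniformly in $k$, whether or not $0$ is counted as a square.
\end{thm*}

For full independence, i.e.\ $k=n^2$, Bary-Soroker and Kozma \cite{BKs} proved that $\det M$ is a square with probability at most $n^{-1/6+o(1)}$, and by symmetry the same holds for $|\det M|$. So the independence they assume is necessary up to a power of $\log n$. Their motivation was the discriminant of a random polynomial, see \cite[\S4]{BK} and the recent \cite{BBK}.

In the independent model a lower bound comes from $\PP(\det M=0)=(2+o(1))n2^{-n}$ \cite{JSS}. Skew-symmetric matrices always have square determinant, but are not even pairwise independent. Extremal problems for $k$-wise independent laws were studied in \cite{BGP,AN}; we know of no earlier work on square determinants in this setting. We have not optimised the exponents $20$ and $1.6$, and we do not determine the maximum for the remaining $k$.

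The construction has two steps. First we plant about $n/\log^{10}n$ integer vectors of polynomial size in the kernel of almost all the rows (lemma \ref{lem:plant}). The determinant is then governed by a matrix of logarithmic order that depends linearly on many entries, and we round this small matrix to a suitable one (lemma \ref{lem:cell}). Some ingredients are borrowed. Correcting a measure by removing a low-degree part goes back to \cite{AGM}, our treatment of the rows on which a test function has high degree resembles dual block composition \cite{S}, and the union bound over the prime divisors of a minor is as in \cite{NW}.

From now on $n$ is large, $C$ and $c$ are positive absolute constants, and $\xi_j$ are independent variables with the above law. Unless we say otherwise, $M$ has fully independent entries, and $\mu$ is its law. We write $|x|$, $|x|_1$, $|x|_\infty$ for the Euclidean, $\ell^1$ and maximum norms, and $|X|_{\rm op}$ for the operator norm. By $\|x\|$ and $\|x\|_\infty$ we denote the Euclidean and maximum distances from $x$ \emph{to the integer lattice}. With $e(x)=e^{2\pi ix}$,
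\begin{equation}\label{eq:cos}
\E\, e(\alpha\xi_1)=\cos^2\pi\alpha\le\exp(-\|\alpha\|^2).
\end{equation}
A function has \emph{degree} at most $k$ if it is a sum of functions of at most $k$ variables each. By linear programming duality \cite{B,BGP}, the largest probability that a $k$-wise independent matrix lies in a set $\mathcal S$ is
\begin{equation}\label{eq:dual}
\min\{\E f(M): f\ge\one_{\mathcal S},\ \deg f\le k\}.
\end{equation}

\begin{lem}\label{lem:degree}
Let $F$ be a function of at most $n^2$ of the $\xi_j$, of degree at most $k$. Then $F=\sum_{|I|\le k}F_I$, where $F_I$ depends only on $(\xi_j)_{j\in I}$ and $\sum_I\max|F_I|\le n^{3k}\E|F|$.
\end{lem}

\begin{proof}
Take $F_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\E(F\mid\xi_j,\ j\in J)$, which vanishes for $|I|>k$. For $|I|\le k$ each of the at most $2^k$ terms is bounded by $4^k\E|F|$, and there are at most $(n^2+1)^k$ such sets $I$.
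\end{proof}

Call an integer matrix $D$ \emph{separating} if $\|D\theta\|_\infty\ge\frac18\|\theta\|_\infty$ for every real vector $\theta$.

\begin{lem}\label{lem:sep}
An $l\times j$ matrix $D$ of independent copies of $\xi_1$, with $j\le n$, fails to be separating with probability at most $(32n)^j(3/4)^l$.
\end{lem}

\begin{proof}
Let $\|\theta_i\|\ge\frac14$ and let $x$ be a row of $D$. Given its other entries, one of the choices $x_i=0,1$ gives $\|x\theta\|\ge\frac18$. Hence $\PP(\|D\theta\|_\infty<\frac18)\le(3/4)^l$. Take a union bound over the points of $(\frac1{32n}\Z/\Z)^j$ with $\|\theta\|_\infty\ge\frac14$. Outside the exceptional event, rounding to this grid gives $\|D\theta\|_\infty\ge\frac1{16}$ whenever $\|\theta\|_\infty\ge\frac14$. For any non-integral $\theta$, apply this to $t\theta$, where $t\le1/(2\|\theta\|_\infty)$ is a positive integer with $\|t\theta\|_\infty\ge\frac14$.
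\end{proof}

The next lemma is a standard sampling argument.

\begin{lem}\label{lem:bern}
Let $g(x)=\sum_{|\omega|_\infty\le\alpha}c_\omega e(\omega\cdot x)$ be a real trigonometric polynomial on $(\R/Q\Z)^j$. Suppose every point is within $\Delta$, in the maximum norm, of a point where $g\ge0$, and that $j\alpha\Delta\le\frac1{20}$. Then $\int g\ge0$.
\end{lem}

\begin{proof}
By Taylor's formula the negative part of $g$ satisfies $g_-\le\sum_{a\ne0}|\partial^ag|\Delta^{|a|_1}/a!$, the sum being over multi-indices. Bernstein's inequality gives $\int|\partial^ag|\le(2\pi\alpha)^{|a|_1}\int|g|$. So $\int g_-\le(e^{2\pi j\alpha\Delta}-1)\int|g|\le\frac12\int|g|$.
\end{proof}

We now fix the parameters. The dimensions are
\begin{gather*}
s=\lceil2\log_2n\rceil,\qquad m=n-s,\qquad r=2\lceil n/(2\log^{10}n)\rceil,\\
m_1=\lceil n/\log^3n\rceil,\qquad d=\lceil n/\log^{3/2}n\rceil.
\end{gather*}
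Note that $r$ is even. Let $\sigma\in[n^{100},2n^{100})$ and $T\in[n^7\sigma,2n^7\sigma)$ be powers of $2$, and put
\[
\rho=\lfloor n^{-10}\sigma\rfloor,\quad \beta=n^{-3}/\sigma,\quad\beta_0=n^{-5}/\sigma,\quad Q=n^6T,\quad\lambda=r^2\log^2n.
\]

\begin{lem}\label{lem:dense}
Let $\Gamma\supset\Z^s$ be a lattice in $\R^s$, and let $g$ be a positive integer whose odd prime factors all divide $[\Gamma:\Z^s]$. For every real $s\times s$ matrix $X$ with $|X|_\infty\le Q/2$ there is a matrix $X^*$ with rows in $\Gamma$ such that $|X-X^*|_\infty\le n^3Q^{2/3}$ and $g|\det X^*|$ is the square of a non-zero rational.
\end{lem}

\begin{proof}
Let $\Gamma_j$ consist of the vectors of $\Gamma$ whose first $j-1$ coordinates vanish. Their $j$th coordinates form a group $h_j^{-1}\Z$, where the $h_j$ are positive integers with product $[\Gamma:\Z^s]$. Each odd prime factor of $g$ divides some $h_j$, so there are $c_j\in h_j^{-1}\Z\cap(0,2]$ for which $g\prod c_j$ is a square.

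After permuting the rows, Gaussian elimination with partial pivoting gives $X=L_0U_0$. Here $L_0$ is lower triangular with unit diagonal and $|L_0|_\infty\le1$, and $U_0$ is upper triangular with $|U_0|_\infty\le2^{s-1}|X|_\infty\le n^2Q$. Let $t\in[Q^{1/3},4Q^{1/3}]$ be a perfect square, and let $L_1$ be a nearest integer matrix to $tL_0$.

Every real $x$ is within $C(\sqrt{|x|}+1)$ of a number $\pm c_jz^2$ with $z$ a positive integer. Since $\Gamma\supset\Z^s$, we can therefore find $U_1$ whose $j$th row lies in $\Gamma_j$, whose $j$th diagonal entry has this form, and with $|U_1-U_0/t|_\infty\le CnQ^{1/3}$. Then $X^*=L_1U_1$ has the required determinant, and the entries of
\[
X^*-X=L_1(U_1-U_0/t)+(L_1-tL_0)U_0/t
\]
are at most $Csn^2Q^{2/3}$ in absolute value.
\end{proof}

We split $M$ in two ways:
\[
M=\begin{pmatrix}K&K_1\\R&R_1\end{pmatrix}=\begin{pmatrix}B\\A\\H\end{pmatrix},
\]
where $K$ is $m\times m$, and $B$, $A$, $H$ have $r$, $m-r$, $s$ rows. Let $a_i$ be the first $m_1$ entries of row $i$ of $M$, and $b_i$ the next $m-m_1$ entries.

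For $V\in\Z^{m\times r}$ let $V_1$ be its first $m_1$ rows and $V_2$ the rest, and let $\bar V$ be $V$ with $s$ zero rows appended. Put $\Xi=RV$, with columns $\Xi_1,\dots,\Xi_r$. Let $W$ be the $m\times r$ matrix consisting of $TI_r$ above a block of zeros. The relation we shall plant is $KV=W$, that is, $B\bar V=TI_r$ and $A\bar V=0$.

Call the pair $(M,V)$ \emph{good} if the following hold, with absolute constants $c_0,C_0$ supplied by lemma \ref{lem:good}.
\begin{enumerate}
\item[(G1)] Any at most $2r$ of the vectors $a_1,\dots,a_n$, taken as columns, form a separating matrix.
\item[(G2)] For all $\theta\in[-\frac12,\frac12]^r$ we have $\|V_2\theta\|\ge c_0\min(|V_2\theta|,\sqrt n)-\sqrt{m_1}$. If also $|\theta|_\infty\ge\beta_0$, then $\|V_2\theta\|\ge c_0\sqrt n$.
\item[(G3)] We have $|\Xi|_\infty\le3n^2T$. For every set $I$ of at least $0.9r$ indices, every $z\in\Z^s$ with $|z|_1\le\rho/64$ is a sum of at most $C_0\log^2n$ vectors $\pm\Xi_i$ with $i\in I$, repetitions allowed.
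\end{enumerate}
Goodness depends only on the $a_i$, on $V_2$ and on $\Xi$.

Suppose $KV=W$, and let $M'$ be obtained from $M$ by replacing $b_1,\dots,b_r$ with fresh random vectors $b'_1,\dots,b'_r$. We mark its blocks by primes, and write $\E'$, $\PP'$ for averaging over the $b_i'$ alone. The \emph{cell} $\mathcal C$ of $(M,V)$ is the set of pairs $(M',V)$ with $K'V=W$, i.e.\ with $b'_iV_2=b_iV_2$ for all $i\le r$.

Finally, let $\mathcal S$ be the set of matrices for which $|\det M|$ is a non-zero square.

\begin{lem}\label{lem:cell}
Let $(M,V)$ be good, with $KV=W$ and cell $\mathcal C$. Assume that
\begin{enumerate}
\item[(i)] $K$ is invertible and $|K^{-1}|_{\rm op}\le n$;
\item[(ii)] any at most $d$ columns of $A$ form a separating matrix;
\item[(iii)] for each odd prime $p\mid\det K$ there is an integer row vector $v$ such that $p$ divides the first $m$ coordinates of $vA$, but not all $n$ of them.
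\end{enumerate}
If $f\ge\one_{\mathcal S}$ has degree at most $r^2$ and $\E f\le1$, then
\[
\E'\big[(f(M')-1)\one_{\mathcal C}\big]\ge-e^{-\lambda/2}.
\]
\end{lem}

\begin{proof}
Define
\[
P=\begin{pmatrix}-K^{-1}K_1\\I_s\end{pmatrix},\qquad Y'=TH-\Xi B',\qquad X'=Y'P.
\]
Then $AP=0$, and the columns of $\bar V$ and $P$ form a basis of $\ker A$. By (i) and (G3), $|X'|_\infty\le2n^5T<Q/4$. On $\mathcal C$ we have $B'\bar V=TI_r$ and $Y'\bar V=0$. The first $r$ columns of $K^{-1}$ are $V/T$, so on $\mathcal C$
\[
\begin{pmatrix}B'\\A\\Y'\end{pmatrix}
\begin{pmatrix}K^{-1}&-K^{-1}K_1\\0&I_s\end{pmatrix}
=\begin{pmatrix}I_r&*&*\\0&I_{m-r}&0\\0&*&X'\end{pmatrix},
\]
and therefore
\begin{equation}\label{eq:det}
\det M'=T^{-s}\det K\det X'.
\end{equation}

On $\mathcal C$ the rows of $X'$ lie in the lattice $\Gamma=\{yP:y\in\Z^n,\ y\bar V=0\}$, which satisfies $\Z^s\subset\Gamma\subset(\det K)^{-1}\Z^s$. For $p$ and $v$ as in (iii), let $y$ be $vA/p$ with its last $s$ coordinates replaced by zeros. Then $y\in\Z^n$ and $y\bar V=0$, and $-yP$ consists of the last $s$ coordinates of $vA/p$. So $yP$ has order $p$ in $\Gamma/\Z^s$. Thus lemma \ref{lem:dense} applies to $\Gamma$ and the integer $T^s|\det K|$.

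Consider the finite group $\mathcal G=(\Gamma/Q\Z^s)^s$, of order at most $(Qn^n)^{s^2}$, and on it the function
\[
g(X)=\E'\big[(f(M')-1)\one_{\mathcal C}\one\{X'\equiv X\bmod Q\}\big].
\]
If $X^*$ comes from lemma \ref{lem:dense}, then $X'\equiv X^*$ forces $X'=X^*$, and then $M'\in\mathcal S$ by \eqref{eq:det}. Hence $g(X^*)\ge0$.

The characters of $\mathcal G$ are $X\mapsto e(\tr X\Omega)$, where the columns of $\Omega$ lie in $Q^{-1}\Z^s$ and are taken modulo the dual lattice $\Gamma^*\subset\Z^s$. Put $\hat g(\Omega)=\sum_Xg(X)e(\tr X\Omega)$. We show that $\hat g$ is negligible except near $0$.

For $\zeta\in\R^n$ let $\zeta^{(2)}$ be its coordinates $m_1+1,\dots,m$, and put $[\zeta]=\min_{\theta}\|\zeta^{(2)}-V_2\theta\|$. This is even and subadditive. Write
\[
\one_{\mathcal C}=\prod_{i\le r}\int_{(\R/\Z)^r}e\big((b_i'-b_i)V_2\theta_i\big)\,d\theta_i,
\qquad \tr X'\Omega=\text{const}-\sum_{i\le r}B'_iP\Omega\Xi_i ,
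\]
where $B_i'$ are the rows of $B'$. Decompose $f-1$ by lemma \ref{lem:degree}, and in the term $F_I$ apply \eqref{eq:cos} to all fresh entries outside $I$. This gives
\begin{equation}\label{eq:ghat}
|\hat g(\Omega)|\le n^{4r^2}\exp\Big(-\sum_{i\le r}[P\Omega\Xi_i]^2\Big).
\end{equation}

Suppose the sum in \eqref{eq:ghat} is at most $\lambda$. We claim that each column $\omega$ of $\Omega$ is within $n^2/\rho$ of $\Gamma^*$ in the maximum norm. At least $0.9r$ of the summands are at most $10r\log^2n$. Let $\zeta=P\omega$ and let $l$ be maximal with $2^l\le\rho/64$. By (G3),
\[
[2^j\zeta]\le C\sqrt r\log^3n\le\sqrt{m_1}\qquad(0\le j\le l).
\]
So there are $\eta_j$ with $|\eta_j|\le\sqrt{m_1}$ and $2^j\zeta^{(2)}-\eta_j\in\Z^{m-m_1}+V_2\R^r$. Consequently
\[
2\eta_j-\eta_{j+1}=z_j+V_2\theta_j
\]
with $z_j$ integral and $\theta_j\in[-\frac12,\frac12]^r$. Then $\|V_2\theta_j\|\le3\sqrt{m_1}$, so (G2) gives $|V_2\theta_j|\le C\sqrt{m_1}$. Hence $z_j$ has at most $Cm_1$ non-zero coordinates. Now
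\[
\eta_0=\sum_{j<l}2^{-j-1}(z_j+V_2\theta_j)+2^{-l}\eta_l.
\]
Restoring the other $m_1+s$ coordinates, we obtain
\[
\zeta=z+\bar V\theta+x+\eta,
\]
where $z\in\Z^n$, $|\eta|_1\le n2^{-l}$, and $x$ has at most $m_1+s+Clm_1\le d$ non-zero coordinates.

Since $A\zeta=0$ and $A\bar V=0$, we get $\|Ax\|_\infty\le n2^{-l}$. By (ii), $\|x\|_\infty\le8n2^{-l}$. Absorbing $x$ into $z$ and $\eta$, we may write $\zeta=z+\bar V\theta+\eta$ with $|\eta|_\infty\le n^2/\rho$. Now $A\eta=-Az$ is an integer vector with entries smaller than $1$ in absolute value, so it vanishes. Therefore $\eta=\bar V\theta'+P\omega'$, where $\omega'$ consists of the last $s$ coordinates of $\eta$. For $y\in\Z^n$ with $y\bar V=0$ we find $yP(\omega-\omega')=yz\in\Z$. So $\omega-\omega'\in\Gamma^*$, as claimed.

Let $\tilde g(X)=\sum\hat g(\Omega)e(-\tr X\Omega)$, summed over $\Omega\in Q^{-1}\Z^{s\times s}$ with $|\Omega|_\infty\le n^2/\rho$. These $\Omega$ give distinct characters of $\mathcal G$, and $\tilde g$ is a real trigonometric polynomial on $(\R/Q\Z)^{s\times s}$. By Fourier inversion, \eqref{eq:ghat} and the claim,
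\[
\big|\tilde g-|\mathcal G|g\big|\le|\mathcal G|n^{4r^2}e^{-\lambda}\le e^{-\lambda/2}\quad\text{on }\mathcal G.
\]
So $\tilde g+e^{-\lambda/2}\ge0$ at every $X^*$. Since $s^2\cdot(n^2/\rho)\cdot n^3Q^{2/3}=o(1)$, lemma \ref{lem:bern} gives $\hat g(0)\ge-e^{-\lambda/2}$, which is the assertion.
\end{proof}

We turn to the planting. Let $L=n^3T$, and for an integer matrix $V$ put
\[
\phi(V)=\prod_{j,l}\Big(\frac{\sin(\pi V_{jl}/L)}{\pi V_{jl}/L}\Big)^2.
\]
As a function on $\Z$, each factor lies in $[0,1]$ and sums to $L$, and its Fourier transform vanishes where $\|\alpha\|\ge1/L$. Let $\tilde\nu$ be the measure that gives weight
\[
\mu(M)\,\phi(V)\,(\det K)^r
\]
to each good pair with $A\bar V=0$. Let $\nu$ be its restriction to the pairs with $KV=W$.

Call a function of $M$ \emph{admissible} if it is a sum of terms, each depending on a set of entries that has more than $d$ elements in at most $r$ of the rows. Functions of degree at most $r^2$ are admissible.

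\begin{lem}\label{lem:plant}
The total mass of $\nu$ is $1+o(1)$, and that of $\tilde\nu$ is at most $n^{Cr^2}$. Uniformly over admissible $F\ge0$,
\[
\int F(M)\,d\nu\le(1+o(1))\E F.
\]
\end{lem}

\begin{proof}
We compare $\nu$ with a model in which $KV=W$ holds only approximately. For this we need two kernels, one nearly a point mass and one slowly varying, whose Fourier transforms agree near $0$. Let
\[
\gamma(y)=\frac{\max(\sigma-|y|,0)}{\sigma^2},\qquad\kappa(y)=\frac{C_1\sigma\beta^2}{1+\beta^2y^2}.
\]
On both $\Z$ and $\R$, $\gamma$ has mass $1$ and $\kappa$ has mass $O(n^{-3})$.

Fix a real even Schwartz function $\chi_0$ whose Fourier transform is $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\chi(y)=\beta\chi_0(\beta y)$ and $u=\chi-\gamma*\chi$, the convolution being on $\Z$. Then $|u(y)|\le\sigma\max_{|z-y|\le\sigma}|\chi'(z)|\le\kappa(y)$ if the constant $C_1$ is large enough. By Poisson summation, $1-\hat u=\hat\gamma$ on $[-\beta,\beta]$. For $t\in\{1,5\}$ and $y\in\Z^r$ set
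\[
w_t(y)=\prod_{l\le r}(\delta_0-u+t\kappa)(y_l),\qquad w^*_t(y)=\prod_{l\le r}(\gamma+t\kappa)(y_l).
\]
These functions are non-negative, have mass $1+O(n^{-2})$, and satisfy $\hat w_t=\hat w_t^*$ on $[-\beta,\beta]^r$. Moreover $w_t(0)\ge1$, $w_5\ge w_1$, and $w_5(y)\ge2w_1(y)$ for $y\ne0$.

The function $\log(\gamma+t\kappa)$ is $Cn^6/\sigma$-Lipschitz on $\R$. Let $D$ be an invertible $j\times j$ matrix with entries $0,\pm1$ and $j\le m$, and let $Y$ be a real $j\times r$ matrix. Let $N$ be a $j\times r$ matrix of independent entries with density proportional to $\gamma+t\kappa$. Integrating the density of $D^{-1}(Y+N)$ over a unit cube gives, uniformly in $D$, $Y$ and $U\in\Z^{j\times r}$,
\begin{equation}\label{eq:round}
|\det D|^r\prod_{i\le j}w_t^*\big((DU-Y)_i\big)=(1+o(1))\,\PP\big(\lfloor D^{-1}(Y+N)\rfloor=U\big),
\end{equation}
where $i$ indexes rows. In particular the left-hand side sums over $U$ to $1+o(1)$.

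Next we correct the kernels row by row. Let $(M,V)$ be good, and let $y_i=a_iV_1+b_iV_2-W_i$ be row $i$ of $KV-W$. Let $\Pi$ be the orthogonal projection, in $L^2$ of the random vector $b=b_i$, onto the functions of degree at most $2d$. For $\theta\in[-\frac12,\frac12]^r$ let
\[
E_\theta(b)=\begin{cases}e(bV_2\theta)&\text{if }|\theta|_\infty\le\beta_0,\\ (1-\Pi)e(bV_2\theta)&\text{otherwise.}\end{cases}
\]
To estimate the projection, write $e(b\alpha)=\prod_j\big(c_j+(e(b(j)\alpha_j)-c_j)\big)$, where $b(j)$ are the coordinates of $b$ and $c_j=\cos^2\pi\alpha_j$. Then $\Pi$ keeps the terms with at most $2d$ factors of the second kind. By \eqref{eq:cos} and (G2), for $|\theta|_\infty>\beta_0$,
\[
|\Pi e(bV_2\theta)|\le(2n)^{2d}e^{2d-c_0^2n}\le\epsilon/2,\qquad\text{where }\epsilon=L^{-2r}.
\]
For $i\le m$ define
\[
\psi_{t,i}=t\epsilon+\int_{[-\frac12,\frac12]^r}\hat w_t(\theta)\,e\big((a_iV_1-W_i)\theta\big)E_\theta(b_i)\,d\theta,
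\]
and define $\psi^*_{t,i}$ in the same way from $w_t^*$. They are real, by the symmetry $\theta\mapsto-\theta$, and Fourier inversion gives
\begin{equation}\label{eq:psi}
|\psi_{t,i}-w_t(y_i)-t\epsilon|\le\epsilon,\qquad|\psi^*_{t,i}-w^*_t(y_i)-t\epsilon|\le\epsilon.
\end{equation}
In particular they are non-negative. Put
\[
\Lambda_t(F)=\sum_{(M,V)\text{ good}}\mu(M)\phi(V)(\det K)^rF(M)\prod_{i\le m}\psi_{t,i},
\]
and define $\Lambda^*_t$ likewise. The sums converge absolutely because $\phi$ is summable. The heart of the proof is the exact identity
\begin{equation}\label{eq:identity}
\Lambda_t(F)=\Lambda_t^*(F)\qquad\text{for admissible }F.
\end{equation}

To prove it, note that each monomial of $(\det K)^r$ involves at most $r\le d$ entries of each row. So we may replace $(\det K)^rF$ by a function $F_0$ that depends on at most $2d$ entries of each row outside a set $S$, with $|S|\le r$. Fix $V_2$, $\Xi$, and all entries of $M$ other than $b_1,\dots,b_m$. These determine whether the pair is good, and we may assume it is. It remains to consider
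\[
\sum_{V_1}\phi(V_1)\one\{RV=\Xi\}\,\E_{b_1,\dots,b_m}\Big[F_0\prod_{i\le m}\psi_{t,i}\Big].
\]
Write $\psi_{t,i}$ as an integral over $\theta_i$ against the measure $t\epsilon\delta_0+\hat w_t\,d\theta$. Write $\one\{RV=\Xi\}$ as a Fourier integral over $\theta_{m+1},\dots,\theta_n$, one frequency for each row of $R$. The integrand then does not involve the kernel. Up to a factor of modulus one it is
\[
\E_{b_1,\dots,b_m}\Big[F_0\prod_{i\le m}E_{\theta_i}(b_i)\Big]\cdot\sum_{V_1}\phi(V_1)\,e\Big(\sum_{i\le n}a_iV_1\theta_i\Big).
\]
Let $S'=S\cup\{m+1,\dots,n\}$, so that $|S'|\le2r$. By the definition of $\Pi$, the first factor vanishes unless $|\theta_i|_\infty\le\beta_0$ for all $i\notin S'$. The second vanishes unless $\|\sum_{i\le n}\theta_{il}a_i\|_\infty\le1/L$ for every $l\le r$. When neither vanishes,
\[
\Big\|\sum_{i\in S'}\theta_{il}a_i\Big\|_\infty\le1/L+n\beta_0\le\beta/8,
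\]
and (G1) gives $|\theta_i|_\infty\le\beta$ for $i\in S'$ as well. So the integrand is supported where $\hat w_t(\theta_i)=\hat w^*_t(\theta_i)$ for all $i$. This proves \eqref{eq:identity}.

We now estimate $\Lambda_t^*$. Fix $M$ with $K$ invertible and a set $S$ of rows of $K$. By Laplace expansion, the rows outside $S$ have a maximal minor of absolute value at least $n^{-|S|}|\det K|$. Sum first over the rows of $V$ that correspond to the columns of this minor, using \eqref{eq:round} and bounding their factors in $\phi$ by $1$. Then sum over the other $|S|$ rows of $V$. We get
\[
(\det K)^r\sum_V\phi(V)\prod_{i\notin S}w_t^*(y_i)\le(1+o(1))(nL)^{r|S|}.
\]
Since $\psi^*_{t,i}\le w_t^*(y_i)+6\epsilon$, summing over $S$ shows that for every $F\ge0$
\begin{equation}\label{eq:upper}
\Lambda_t^*(F)\le(1+o(1))\big(1+6\epsilon(nL)^r\big)^m\E F=(1+o(1))\E F.
\end{equation}

In the other direction, $\psi_{1,i}^*\ge w_1^*(y_i)$. So by \eqref{eq:round}, $\Lambda_1^*(1)$ is at least $1-o(1)$ times the expectation of $\phi(V)\one\{(M,V)\text{ good}\}$ for $V=\lfloor K^{-1}(W+N)\rfloor$, over the event that $K$ is invertible. We have $\phi(V)=1-o(1)$ when $|V|_\infty\le2nT$. Hence lemma \ref{lem:good} below gives
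\begin{equation}\label{eq:lower}
\Lambda_1^*(1)\ge1-o(1).
\end{equation}

If $KV=W$ then $1\le\prod_i\psi_{1,i}\le1+o(1)$. So $\int F\,d\nu\le\Lambda_1(F)$ for $F\ge0$, and the last assertion of the lemma follows from \eqref{eq:identity} and \eqref{eq:upper}.

By \eqref{eq:psi}, $\psi_{5,i}\ge\psi_{1,i}$ always, and $\psi_{5,i}\ge2\psi_{1,i}$ when $y_i\ne0$. Thus $2\prod_i\psi_{1,i}-\prod_i\psi_{5,i}\le(1+o(1))\one\{KV=W\}$. It follows that
\[
(1+o(1))\int d\nu\ge2\Lambda_1(1)-\Lambda_5(1)\ge1-o(1),
\]
by \eqref{eq:identity}, \eqref{eq:upper} and \eqref{eq:lower}. Finally, $\prod_i\psi_{5,i}\ge\epsilon^r$ when $A\bar V=0$, so $\tilde\nu$ has mass at most $\epsilon^{-r}\Lambda_5(1)\le n^{Cr^2}$.
\end{proof}

\begin{proof}[Proof of the Theorem]
Let $f\ge\one_{\mathcal S}$ have degree at most $r^2$. Since $r^2\ge n^2/\log^{20}n$, the first assertion will follow from \eqref{eq:dual} once we show that $\E f\ge1-o(1)$, uniformly in $f$. We may assume $\E f\le1$. By lemma \ref{lem:plant} it suffices to prove $\int f\,d\nu\ge1-o(1)$.

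We first check that conditions (i)--(iii) of lemma \ref{lem:cell} fail only on a set of $\nu$-measure $o(1)$. For (i), apply lemma \ref{lem:plant} to the function $h(K)$ given by lemma \ref{lem:sign} below in dimension $m$. For (ii), apply it to the number of non-separating sets of at most $d$ columns of $A$. This function is admissible, and by lemma \ref{lem:sep} its expectation is at most $\sum_{j\le d}(32n^2)^j(3/4)^{m-r}=o(1)$.

For (iii), note that under $\nu$ the last $s$ columns of $M$ have their original law and are independent of $V$ and of the other columns. Let $p\mid\det K$ be an odd prime, and choose $v\not\equiv0$ with $vK\equiv0$ modulo $p$. Then $vW=vKV\equiv0$. As $T$ is a power of $2$, the first $r$ coordinates of $v$ vanish modulo $p$, and we delete them. Each of the last $s$ coordinates of $vA$ is divisible by $p$ with probability at most $\frac12$, independently. There are at most $n\log_2n$ primes to consider, so (iii) fails with measure $O(2^{-s}n\log n)=o(1)$.

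On a cell $\det K$ is constant, because $K'K^{-1}$ is upper triangular with unit diagonal. So the cells partition the support of $\nu$, and on each cell $\nu$ is proportional to $\PP'$. We must discard the cells for which $\PP'(\mathcal C)$ is very small.

Let $\tilde{\mathcal C}$ be the set of pairs obtained from $\mathcal C$ by changing $b_1,\dots,b_r$ arbitrarily. These sets are disjoint for different cells, and consist of good pairs with $A\bar V=0$. As a function of $b_1,\dots,b_r$, $(\det K)^r$ is non-negative and of degree at most $r^2$. By lemma \ref{lem:degree}, its value on $\mathcal C$ is at most $n^{3r^2}$ times its mean. Hence
\[
\sum_{\mathcal C}\frac{\nu(\mathcal C)}{\PP'(\mathcal C)}\le n^{3r^2}\sum_{\mathcal C}\tilde\nu(\tilde{\mathcal C})\le n^{Cr^2}.
\]
So the cells with $\PP'(\mathcal C)<e^{-\lambda/4}$ have total measure $o(1)$.

Thus cells of total measure $1-o(1)$ have $\PP'(\mathcal C)\ge e^{-\lambda/4}$ and contain a pair satisfying (i)--(iii). On each of them the $\nu$-average of $f$ is at least $1-e^{-\lambda/4}$, by lemma \ref{lem:cell}. Since $f\ge0$ elsewhere, the first assertion is proved.

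Now let $M$ be the $r^2$-wise independent matrix just obtained. Multiplying its first row by an independent fair sign preserves $r^2$-wise independence, and makes $\det M$ a non-zero square with probability $\frac12-o(1)$.

For $k<n$, multiply the rows instead by signs chosen uniformly subject to their product being the sign of $\det M$ (or $1$ if $\det M=0$). Any $n-1$ of these signs are fair, independent, and independent of $M$. Any $n-1$ entries lie in at most $n-1$ rows, so the new matrix is $(n-1)$-wise independent. Its determinant is $|\det M|$, a non-zero square with probability $1-o(1)$.

It remains to prove the upper bound. Let $M$ be any $k$-wise independent matrix with $k\ge n^{1.6}$, and take $q$ and $h$ from lemma \ref{lem:sign}. Their expectations are the same as under $\mu$, so $\E q=0$ and $\E\big||q|-1\big|\le\E|q^2-1|=o(1)$. Since $q$ has the sign of $\det M$, it follows that $\PP(\det M\ge0)=\frac12+o(1)$.
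\end{proof}

The two remaining lemmas concern independent entries only. They use the following results of Rudelson and Vershynin \cite[theorems 1.1 and 4.3]{RV}, for matrices of independent copies of $\xi_1$.
\begin{enumerate}
\item[(RV1)] For $j\le l$ and $\delta>0$, the least singular value of an $l\times j$ matrix is at most $\delta(\sqrt l-\sqrt{j-1})$ with probability at most $(C\delta)^{l-j+1}+e^{-cl}$.
\item[(RV2)] For $1\le j<cl$, with probability at least $1-e^{-cl}$, every $x$ in the kernel of an $(l-j)\times l$ matrix with $|x|<c\sqrt l\,e^{cl/j}$ satisfies $\|x\|\ge c\min(|x|,\sqrt l)$.
\end{enumerate}

\begin{lem}\label{lem:good}
Let $N$ be an $m\times r$ matrix, independent of $M$, of independent entries with density proportional to $\gamma+\kappa$. For suitable $c_0$ and $C_0$, with probability $1-o(1)$ the matrix $K$ is invertible, $V=\lfloor K^{-1}(W+N)\rfloor$ satisfies $|V|_\infty\le2nT$, and $(M,V)$ is good.
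\end{lem}

\begin{proof}
Condition (G1) holds with probability $1-o(1)$ by lemma \ref{lem:sep} and a union bound, since $r\log n=o(m_1)$. By (RV1) we may assume $|K^{-1}|_{\rm op}\le n$.

The variable $\sum_{j\ge1}2^{-j}\sigma\xi_j$ has density $\gamma$, because $\xi_j$ is a difference of two fair bits. So we can couple $N$ with independent $m\times r$ matrices $G_j$ of copies of $\xi_1$, independent of $M$, in such a way that $N=\sum_{j\ge1}2^{-j}\sigma G_j$ with probability $1-o(1)$. In that case $|N|_\infty\le\sigma$ and $|V|_\infty\le2nT$.

We first verify (G2) for $|\theta|_\infty\le1/\rho$. Let $j_0=\log_2\sigma$ and $N_0=\sum_{j\le j_0}2^{-j}\sigma G_j$, so that $|N-N_0|_\infty\le1$. Put
\[
x_0=K^{-1}(W+N_0)\theta,\qquad x=(x_0,-2^{-1}\sigma\theta,\dots,-2^{-j_0}\sigma\theta).
\]
Then $|x_0-V\theta|\le2n^2|\theta|\le1$. The vector $x$ lies in the kernel of the last $m-r$ rows of $(K,G_1,\dots,G_{j_0})$. For this matrix (RV2) covers all lengths up to $\exp(c\log^9n)$, while $|x|\le n^C$. So with probability $1-o(1)$ we have $\|x\|\ge c\min(|x_0|,\sqrt n)$ for all such $\theta$. Deleting $m_1+rj_0\le2m_1$ coordinates of $x$, we get
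\[
\|V_2\theta\|\ge c\min(|x_0|,\sqrt n)-\sqrt{m_1/2}-1.
\]
Now $|x_0|\ge|V_2\theta|-1$. If $|\theta|_\infty\ge\beta_0$, then also $|x_0|\ge(T-n\sigma)\beta_0/n\ge\sqrt n$. Both parts of (G2) follow in this range.

For the rest we use the noise. Let $U$ be an independent $m\times r$ matrix of independent uniform integers in $[-\rho,\rho]$. Apply \eqref{eq:round} and the Lipschitz bound preceding it, noting that $n^2\cdot n\rho\cdot n^6/\sigma=o(1)$. They show that, given $M$, the laws of $V$ and $V+U$ are at total variation distance $o(1)$. We may therefore fix $M$ satisfying (G1) and assume $V=V^0+U$, where $V^0$ is fixed and $|V^0|_\infty\le2nT$. Then $|\Xi|_\infty\le3n^2T$. Also
\begin{equation}\label{eq:U}
|\E\, e(\alpha U_{11})|\le\tfrac14\qquad\text{if }\|\alpha\|\ge1/\rho.
\end{equation}

Let $\|\theta\|_\infty\ge1/\rho$. By \eqref{eq:U} and the inequality $1-\cos2\pi y\le2\pi^2\|y\|^2$, each row $v$ of $V_2$ has $\E\|v\theta\|^2\ge\frac1{27}$. The rows are independent, so by Hoeffding's inequality $\|V_2\theta\|\ge\sqrt n/6$ with probability $1-e^{-cn}$. A union bound over a net of $n^{Cr}$ points gives $\|V_2\theta\|\ge\sqrt n/7$ for all such $\theta$, with probability $1-o(1)$. This completes (G2).

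For (G3), let $\varphi\in\R^s$ be a row vector with $\|\varphi\|_\infty\ge8/\rho$. By (G1), $\|\varphi R\|_\infty\ge1/\rho$. So by \eqref{eq:U} the independent variables $e(\varphi\Xi_i)$ have means of modulus at most $\frac14$. By Hoeffding's inequality and a net of $n^{Cs}$ points, with probability $1-o(1)$ we have $|\sum_{i\le r}e(\varphi\Xi_i)|\le r/3$ for all such $\varphi$. For $|I|\ge0.9r$, the average $\Phi(\varphi)=|I|^{-1}\sum_{i\in I}e(\varphi\Xi_i)$ then has modulus at most $\frac12$ at these $\varphi$.

The probability that a sum of $l\le n$ differences $\Xi_i-\Xi_{i'}$, with indices independent and uniform in $I$, equals $z$ is
\[
\int_{[-\frac12,\frac12]^s}|\Phi(\varphi)|^{2l}\cos(2\pi\varphi z)\,d\varphi.
\]
If $|z|_1\le\rho/64$, the cosine is at least $\frac12$ for $|\varphi|_\infty\le8/\rho$. Also $|\Phi|^{2l}\ge\frac12$ for $|\varphi|_\infty\le n^{-C}$. So the integral is at least $n^{-Cs}-4^{-l}$, which is positive when $l$ is a large constant times $\log^2n$.
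\end{proof}

\begin{lem}\label{lem:sign}
There are functions $q$ and $h$ of $M$, of degree at most $n^{1.6}$, such that $q$ has the same sign as $\det M$, $\E q=0$, $h\ge(q^2-1)^2$ and $\E h=o(1)$. Further, $h\ge1$ whenever $M$ has a singular value at most $1/n$.
\end{lem}

\begin{proof}
Let $\tau=n^{-1.1}$, $D=\det(MM^{\mathsf T}+\tau I)$ and $D_0=n!\,2^{-n}$. We first show that
\begin{equation}\label{eq:moments}
\E(D/D_0)^{6}+\E(D/D_0)^{-6}\le\exp(C\log^3n).
\end{equation}
Let $y$ be the squared length of the projection of a random row onto a fixed subspace of dimension $j$. Then $\E y=j/2$, and the Hanson--Wright inequality \cite{RV2} gives $\PP(|y-j/2|>x)\le2\exp(-c\min(x^2/j,x))$. Taylor expansion to second order yields $\E(2y/j)^6\le1+C/j$. It also yields $\E(2(y+\tau)/j)^{-6}\le1+C/j$ when $j\ge\log^2n$. For smaller $j$ this last expectation is at most $n^C$.

Now $D$ is the Gram determinant of the rows of $(M,\sqrt\tau I)$. The squared distance of row $i$ of this matrix from the span of the earlier rows is at least $y+\tau$, for a subspace of dimension $n-i+1$ orthogonal to the earlier rows of $M$. Conditioning row by row bounds the negative moment in \eqref{eq:moments}.

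The same conditioning shows that the square of a minor of $M$ of order $l$ has $L^6$ norm at most $n^Cl!\,2^{-l}$. By Cauchy--Binet, $D$ is the sum over $j$ of $\tau^j$ times the sum of the squared minors of order $n-j$. Its $L^6$ norm is therefore at most
\[
n^C\sum_j\tau^j\binom nj^2(n-j)!\,2^{j-n}\le n^CD_0\sum_j(2\tau n)^j.
\]
This proves \eqref{eq:moments}.

There is a polynomial $p$ of degree $O(n^{1.55}\log n)$ with $|p(x)-\log(x+\tau)|\le n^{-2}$ on $[0,n^2]$. Indeed, for $x=n^2(1-\cos\vartheta)/2$ we have $\log(x+\tau)=\text{const}-2\sum_{j\ge1}\varrho^j\cos(j\vartheta)/j$, where $1-\varrho$ is of order $\sqrt\tau/n$, and we truncate this series. Put
\[
Z=\tfrac12\big(\tr p(MM^{\mathsf T})-\log D_0\big),
\]
so that $e^{2Z}=(1+O(1/n))D/D_0$. By \eqref{eq:moments}, $\E e^{12|Z|}\le\exp(C\log^3n)$, and hence $\E Z^2\le C\log^6n$. With $t=2\lceil\log^4n\rceil$, define
\[
q=\frac{\det M}{\sqrt{D_0}}\sum_{j=0}^t\frac{(-Z)^j}{j!},\qquad h=2(q^2-1)^2+(10Z/t)^2.
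\]
Both have degree $O(n^{1.55}\log^5n)$. A Taylor polynomial of the exponential of even order is positive, so $q$ has the sign of $\det M$. Negating a row preserves $Z$, so $\E q=0$.

Let $q_0=\det M/\sqrt D$, so that $|q_0|\le1$. The Taylor remainder is at most $2^{-t}e^{2|Z|}$, and hence
\begin{equation}\label{eq:q}
|q-q_0|\le C/n+2^{1-t}e^{3|Z|}.
\end{equation}
In particular $\E|q-q_0|^4=o(1)$.

Let $s_1\le\dots\le s_n$ be the singular values of $M$, so that $q_0^2=\prod_j s_j^2/(s_j^2+\tau)$. Apply (RV1) with $\delta=n^{-0.01}$ to the first $n-j+1$ columns of $M$. By interlacing and a union bound, with probability $1-o(1)$ we have $s_j\ge\frac12jn^{-0.51}$ for all $j$, and then $q_0^2=1-o(1)$. It follows that $\E h=o(1)$.

Finally, if $s_1\le1/n$ then $|q_0|\le n^{-0.45}$. By \eqref{eq:q}, either $|Z|\ge t/10$ or $q=o(1)$. In both cases $h\ge1$.
\end{proof}

\end{document}
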